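# The Limits of Strong Adaptivity with Time-Varying Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is strongly adaptive, in the original sense of the term, if its regret on every interval is within a polylogarithmic factor of the minimax regret for that interval. We ask whether such a learner exists for online convex optimization (OCO) with time-varying movement costs, where the minimax regret of an interval depends on the movement prices inside it. None exists, and we determine the best possible factor.

Over $T$ rounds, the factor is $\Theta(T^{2/7})$ when each price is revealed just before the move, and $\Theta(T^{1/5})$ when all prices are known in advance. With $k$ rounds of notice it is
$$\Theta\Big(\max\big\{(T^2/k)^{1/7},\ (T^4/k)^{1/15}\big\}\Big).$$
These rates hold up to absolute constants on every bounded convex domain, and the upper bounds allow time-varying comparators. Up to logarithms, we also determine the factor under any bound on the prices, and for each individual price sequence known in advance.

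## 1 Introduction

In OCO with movement costs, a learner picks $w_t$ from a convex set $\mathcal W$ of diameter $D$ and pays $f_t(w_t)+\lambda_t\|w_t-w_{t-1}\|$. The loss $f_t$ is convex and $G$-Lipschitz, and we call $\lambda_t$ the *price* of the move. In a changing environment, one wants small regret on every time interval $I$. Jacobsen, Esposito, Qiu and Zhang (2026) obtained the first such guarantee for time-varying prices. Against a fixed comparator, and with prices at most $\lambda$, it reads
$$\widetilde{\mathcal O}\Big(D(G+\lambda)+D\sqrt{\textstyle\sum_{t\in I}(\|g_t\|^2+\lambda_t\|g_t\|)}\Big),\tag{1}$$
where $g_t$ is the observed subgradient.

The definition of strong adaptivity by Daniely et al. (2015) asks for more. On each interval, the learner should match, up to $\mathrm{polylog}(T)$, the best algorithm designed for that interval alone. With a constant price, this benchmark depends only on the length of the interval. With varying prices, it depends on how they are arranged. For example, if prices alternate between $0$ and $\lambda$, the benchmark is $\mathcal O(GD\sqrt{|I|})$ however large $\lambda$ is. We therefore ask:

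> *How close can one learner come to the **minimax regret of every interval** when movement prices vary, and how much does it help to **know the prices in advance**?*

**Contributions.** We determine the best ratio between a learner's regret and the minimax regret, uniformly over intervals. Theorem 4.1 covers every horizon $T$, every amount of notice, and every price bound $\Lambda=\lambda/G$. Its two extremes are as follows.

| Information about prices | Unbounded prices | Prices at most $\Lambda G$ |
|---|---|---|
| Next price only, as in Jacobsen et al. | $\Theta(T^{2/7})$ | $\widetilde\Theta(\min\{T^{2/7},\Lambda^{1/2}\})$ |
| All prices | $\Theta(T^{1/5})$ | $\widetilde\Theta(\min\{T,\Lambda\}^{1/5})$ |

To our knowledge, the best ratio implied by earlier results is $\widetilde{\mathcal O}(\min\{T,\Lambda\}^{1/2})$. It comes from either never moving or running a fixed-price algorithm with price $\lambda$. The bound (1) gives $\widetilde{\mathcal O}(\Lambda)$.

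We then identify which price sequences cause the gap. For each sequence known in advance, Theorem 5.1 characterizes the best ratio, up to logarithms, by a family of linear programs. The ratio is polylogarithmic whenever prices rise by at most $G$ per round.

**Related work.** For a fixed price, Daniely and Mansour (2019) give interval guarantees for experts, and L. Zhang et al. (2022) obtain $\mathcal O(GD\sqrt{(1+\Lambda)|I|\log T})$ for OCO. Mhaisen and Iosifidis (2026) treat fixed indicator costs. Qiu et al. (2026) study time-varying prices over the whole horizon. The closest work is Jacobsen et al. (2026), whose algorithm is a subroutine in our bounds with logarithmic factors.

Strong adaptivity is known to fail under bandit feedback (Daniely et al., 2015) and with costly observations (Minasyan et al., 2021). Gradu et al. (2020) prove a trade-off between adaptive regret and movement for strongly convex losses. Our lower bounds use linear losses and full information. Lookahead with switching costs has been studied for future *losses* (Li et al., 2021), whereas our notice concerns prices only. Our ratio is analogous to the price of adaptivity of Carmon and Hinder (2024).

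**Notations.** Intervals are nonempty sets of consecutive rounds, and $[T]=\{1,\dots,T\}$. Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\widetilde{\mathcal O}$ hides powers of $\log T$. We use $1/\infty=0$ and $x/0=\infty$ for $x>0$.

## 2 Problem Setting

The domain $\mathcal W\subset\mathbb R^d$ is compact and convex with diameter $D>0$. After playing $w_t$, the learner observes $g_t\in\partial f_t(w_t)$.

**Assumption 2.1.** The losses are convex and $G$-Lipschitz, and $\|g_t\|\le G$. The prices are finite and satisfy $0\le\lambda_t\le\Lambda G$, where $\Lambda\in[1,\infty]$. The learner knows $\mathcal W,G,\Lambda$ and $T$.

We set $\lambda_t=0$ for $t>T$. A learner has *notice* $k\in[T]$ if it knows $\lambda_1,\dots,\lambda_{t+k-1}$ when choosing $w_t$. Notice $k=1$ is the protocol of Jacobsen et al. (2026).

For $I=[a,b]$ and comparators $u_{a:b}$ with path length $P_I=\sum_{t=a+1}^b\|u_t-u_{t-1}\|$, the regret is
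$$R_I(u_{a:b})=\sum_{t=a}^b\big(f_t(w_t)-f_t(u_t)\big)+\sum_{t=a+1}^b\lambda_t\|w_t-w_{t-1}\|.$$
Let $R_I^\star(P)$ be the minimax value of this quantity against comparators with $P_I\le P$, for a learner that plays only on $I$ and is given $P$ and the prices beforehand. Write $R_I^\star=R_I^\star(0)$.

For $\rho\ge1$, a learner is **$\rho$-adaptive** if
$$R_I(u_{a:b})\le\rho\,R_I^\star(P_I)$$
for all prices, losses, intervals and comparator sequences. It is **statically $\rho$-adaptive** if this holds for constant comparators. Our upper bounds use the first notion and our lower bounds the second.

Rescaling does not change these ratios, so **from now on $G=D=1$**. Fix a diameter of $\mathcal W$ with midpoint $w_0$ and unit direction $v$, and let $y(w)=\langle v,w-w_0\rangle$. This function is $1$-Lipschitz and has range $[-\frac12,\frac12]$ on $\mathcal W$. We write $y_t=y(w_t)$.

All our lower bounds use the losses $0$ and $\pm y$. On such losses, replacing a randomized learner by its mean decision cannot increase its expected regret on any fixed sequence. We therefore consider only deterministic learners.

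## 3 Adaptivity with Limited Spending

We first estimate the benchmark. Divide $[T]$ into *epochs* $E_1,E_2,\dots$, where an epoch starting at $s$ ends at the first $e\ge s$ with $\lambda_{e+1}<e-s+1$. This is the blocking rule of Jacobsen et al. (2026) with every gradient norm replaced by one. Their rule builds on Z. Zhang et al. (2022) and Qiu et al. (2026). Define
$$V_I=\sum_\tau|I\cap E_\tau|^2 .$$
Then $V_I\ge|I|$, and $\sum_qV_{J_q}\le V_I$ for disjoint subintervals $J_q$ of $I$.

**Lemma 3.1.** *For every interval $I$ the following hold.*

*(a) If $I$ is partitioned into intervals $I_1,\dots,I_K$ with $K\le1+P$, then $R_I^\star(P)\ge\frac16\sum_q\sqrt{V_{I_q}}$.*

*(b) Suppose $I$ is cut into consecutive pieces of lengths $n_1,\dots,n_r$, and the move out of piece $q<r$ has price $\mu_q$. With $\mu_r=0$, we have $R_I^\star\le\big(\sum_qn_q(n_q+2\mu_q)\big)^{1/2}$.*

*(c) $\frac16\sqrt{V_I}\le R_I^\star\le2\sqrt{V_I}$.*

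The proofs for this section are in Appendix A. The learner behind (c) moves rarely and may pay a lot for each move. An adaptive learner cannot imitate it, because every payment counts toward the regret on an interval of two rounds. We therefore spread each move over a longer stretch.

### 3.1 Schedules and a Reduction

A *schedule* consists of a partition of $[T]$ into consecutive *stages* $B_1,\dots,B_n$ and weights $\theta_t\ge0$ that sum to one on each stage. During a stage the learner travels along a segment, covering the fraction $\theta_t$ between rounds $t$ and $t+1$. Write
$$M_j=|B_j|,\qquad S(J)=\sum_{t\in J}\lambda_{t+1}\theta_t .$$
The schedule is *$\rho$-admissible* if $S(B_j)\le2M_j$ for every $j$, and
$$|J|+S(J)\le\rho\sqrt{V_J}\quad\text{for every interval }J\text{ inside one stage.}\tag{2}$$

Short stages call for fast learning and long stages for slow learning, so we keep one learner per time scale. With $M_0=M_{n+1}=1$, define
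$$i_j=\big\lfloor\log_2\min\{M_j,\lceil k/2\rceil\}\big\rfloor,\qquad\kappa_j=\max\{i_{j-1},i_j\}.$$
We call $i_j$ the *level* of stage $j$. The top level is $\bar\imath=\lfloor\log_2\lceil k/2\rceil\rfloor$. The point where two stages meet is chosen by the learner of the higher level. Thus any trip between the outputs of two learners takes place in the shorter stage.

Such trips could still cause linear regret. However, their cost is jointly convex in the outputs and vanishes when the outputs agree, so we can include it in the loss. This resembles the use of convex surrogates for policies in online control (Agarwal et al., 2019). For $\mathbf x=(x^{(0)},\dots,x^{(\bar\imath)})$ and $\tilde g_j=\sum_{t\in B_j}g_t$, let
$$\ell_j(\mathbf x)=\langle\tilde g_j,x^{(i_j)}\rangle+3M_j\|x^{(\kappa_j)}-x^{(i_j)}\|+3M_j\|x^{(\kappa_{j+1})}-x^{(i_j)}\|.$$

> **Algorithm 1: Coupled Learners on a Schedule**
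>
> **Input:** a schedule and online linear learners $\mathcal A_0,\dots,\mathcal A_{\bar\imath}$ on $\mathcal W$.
>
> **Initialize:** any $w_1=p_1\in\mathcal W$.
>
> **For** each stage $j=1,\dots,n$:
> 1. Let $x_j^{(i)}$ be the current output of $\mathcal A_i$. Set the destination $p_{j+1}=x_j^{(\kappa_{j+1})}$.
> 2. For $t\in B_j$, play $w_t$, observe $g_t$, and set $w_{t+1}=w_t+\theta_t(p_{j+1}-p_j)$.
> 3. Take a subgradient $(\gamma_j^{(i)})_i$ of $\ell_j$ at $\mathbf x_j$, and send $\gamma_j^{(i)}$ to $\mathcal A_i$.

The vector $\gamma_j^{(i)}$ has norm at most $7M_j$. It vanishes unless $i\in\{i_j,\kappa_j,\kappa_{j+1}\}$, and these three levels are all at least $i_j$.

Fix $I=[a,b]$. Call stage $j$ *inner* if $1<j<n$ and $B_{j-1},B_j,B_{j+1}\subseteq I$. Let $N_i$ be the total length of the level-$i$ stages contained in $I$. Let $\bar u_j$ be the comparator in the first round of $B_j$. Finally, let $\bar R_I=R_I+\lambda_{b+1}\|w_{b+1}-w_b\|$, which is additive over consecutive intervals.

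**Lemma 3.2.** *If the schedule is $\rho$-admissible and $P_I\le1$, then $\bar R_I\le5\rho\sqrt{V_I}+\sum_iQ_i$, where*
$$Q_i=\sum_{j\ \mathrm{inner}}\Big(\langle\gamma_j^{(i)},x_j^{(i)}-\bar u_j\rangle+3M_j\mathbf 1\{\kappa_j=i\}\|x_j^{(i)}-x_{j-1}^{(i)}\|\Big).$$
*Moreover, $\sum_{j\ \mathrm{inner}}\|\gamma_j^{(i)}\|\le21N_i$ and $Q_i\le30N_i$.*

### 3.2 An Online Schedule

Given $\rho\ge1$, we let the learner spend $1$ in every round, and an additional $\rho$ at the end of an epoch. That is, we set
$$\theta_t=\frac1\Lambda+\begin{cases}\rho/\lambda_{t+1}&\text{if $t$ ends an epoch,}\\0&\text{otherwise,}\end{cases}\tag{3}$$
reduced if necessary so that the weights of the current stage sum to at most one. The stage ends at the first epoch end by which they sum to one. Since $\lambda_{T+1}=0$, round $T$ ends a stage. Define
$$h(x)=\min\{x,\sqrt{\rho x}\}.$$

**Lemma 3.3.** *Suppose $\rho^5\ge\min\{T,\Lambda\}$. Then the schedule (3) is $13\rho$-admissible, and Algorithm 1 can follow it with notice $k$. Every stage has length at most $3\Lambda$, and every interval $J$ inside one stage satisfies*
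$$V_J\ge|J|\,h(|J|)/9.\tag{4}$$

Inequality (4) says that wherever the spending limit slows our learner down, the benchmark is also large.

## 4 Main Result

Define
$$\rho_T=\max\Big\{\Big(\frac{T^2}k\Big)^{1/7},\Big(\frac{T^4}k\Big)^{1/15}\Big\},\qquad\rho_\Lambda=\max\Big\{\Big(\frac\Lambda k\Big)^{1/2},\Big(\frac{\Lambda^2}k\Big)^{1/5},\Lambda^{1/5}\Big\}.$$

**Theorem 4.1.** *Under Assumption 2.1, the following hold for every notice $k\in[T]$.*

*(a) Every statically $\rho$-adaptive learner has $\rho\ge c\min\{\rho_T,\rho_\Lambda\}$.*

*(b) An instance of Algorithm 1 is $C\rho_T$-adaptive.*

*(c) If $\Lambda<\infty$, an instance of Algorithm 1 is $\widetilde{\mathcal O}(\rho_\Lambda)$-adaptive.*

The proof is in Appendix B. In (b), each $\mathcal A_i$ is projected gradient descent with a constant step size, and the algorithm makes at most three projections per stage.

For unbounded prices, the optimal ratio is $\Theta(\rho_T)$. It falls from $T^{2/7}$ to $T^{1/4}$ as $k$ grows to $T^{1/4}$, and then more slowly to $T^{1/5}$. For $k=1$ and $T\ge\Lambda^{7/4}$, it is $\widetilde\Theta(\sqrt\Lambda)$. In that regime, seeing the next price gives essentially no better ratio than assuming that every price equals $\Lambda$.

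The exponents have a short explanation. A $\rho$-adaptive learner pays $\mathcal O(\rho)$ for any single move. Suppose that during $M$ rounds it can move only once every $L$ rounds, at price $L$. It then covers distance $\mathcal O(\rho M/L^2)$, so it is stuck once $L\approx\sqrt{\rho M}$. The benchmark on these rounds is only $\mathcal O(\sqrt{LM})$. Taking $M=T$ gives $\rho\gtrsim T^{1/5}$.

With $k=1$, the adversary can do more. About $\rho^2$ free rounds force the learner to one side of the domain, where it can be held for $M\approx\rho^2$ rounds while the loss is reversed. Repeating this gives linear regret against a benchmark of order $\sqrt{\rho^{3/2}T}$, and hence $\rho\gtrsim T^{2/7}$.

**Remark 4.2.** Jacobsen et al. (2026) ask whether their dependence on a global price bound can be made interval-local. A simpler form of our adversary shows that, in their protocol, $\lambda$ in (1) cannot be replaced by $\max_{t\in I}\lambda_t$.

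Suppose the regret is at most $r\sqrt{|I|}$ on intervals with zero prices, where $r\ge1$. Play the loss $-y$ at price zero while $y_t<\frac14$. This lasts $n\le16r^2$ rounds, and the learner gains at most $n/4$. Once $y_t\ge\frac14$, play the loss $y$ for $M=\lceil48r^2\rceil$ rounds, with price $M$ in all but the first. The learner pays at least $M/4$, whether or not it moves. Repeating gives regret at least $(T-2M)/8$ against $w_0$ on an initial interval. A local version of (1) would give $r=\mathrm{polylog}(T)$ and regret $\widetilde{\mathcal O}(\sqrt T)$, a contradiction.

## 5 Known Price Sequences

We now fix one price sequence, give it to the learner, and require adaptivity only on that sequence.

Call an interval $B$ *$\rho$-long* if $|B|\ge\rho\sqrt{V_B}$. Call it *$\rho$-crossable* if some probability vector $\theta$ on $B$ satisfies
$$\sum_{t\in J}\lambda_{t+1}\theta_t\le\rho\sqrt{V_J}\quad\text{for all intervals }J\subseteq B.$$
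This is a linear feasibility problem. Define
$$\chi=\inf\{\rho\ge1:\text{every $\rho$-long interval is $\rho$-crossable}\}.$$
The condition is preserved when $\rho$ increases, and it is vacuous for $\rho>\sqrt T$.

**Theorem 5.1.** *Fix any price sequence known in advance. Every learner that is statically $r$-adaptive on it has $r\ge\chi/60$. An instance of Algorithm 1 is $\widetilde{\mathcal O}(\chi)$-adaptive on it.*

The lower bound uses losses that change only once. Thus, up to logarithms, reacting to a single change is as hard as competing with all comparator sequences under arbitrary losses.

**Corollary 5.2.** *If $\lambda_{t+1}\le\lambda_t+1$ for all $t$, then $\chi\le10$. Such a sequence, when known in advance, admits a $\mathrm{polylog}(T)$-adaptive learner.*

This class contains the prices produced by the delay reductions of Qiu et al. (2026) and Jacobsen et al. (2026), since the number of outstanding gradients grows by at most one per round. Both proofs are in Appendix C.

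## 6 Discussion

Time-varying prices rule out strong adaptivity in its original sense, even with full information, linear losses and known prices. Two effects account for the whole gap: an adaptive learner cannot make large payments, and it can be caught by a price increase it did not foresee. Neither conflicts with (1), which has an additive term and a different benchmark.

We have not determined the logarithmic factors in Theorems 4.1(c) and 5.1. Our benchmark is also a worst case over losses, and a version that depends on the observed gradient norms remains open.

## A Proofs for Section 3 (Adaptivity with Limited Spending)

The learner's *cost* on an interval means its losses plus its payments for moves between rounds of that interval.

### A.1 Proof of Lemma 3.1

(a) We repeat losses over blocks, as is standard for delayed feedback (Weinberger and Ordentlich, 2002). For each nonempty piece $I_q\cap E_\tau$, of length $n$ say, let $J$ consist of its last $\lceil n/2\rceil$ rounds. In an epoch starting at $s$, every round $t>s$ has $\lambda_t\ge t-s$. Hence every move inside $J$ has price at least $\lfloor n/2\rfloor+1\ge|J|$.

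Use the loss $\sigma_Jy$ on each $J$, with independent uniform signs $\sigma_J$, and the zero loss elsewhere. Moving a distance $\xi$ inside $J$ saves at most $|J|\xi$ and costs at least that much. So the cost on $J$ is at least $\sigma_J|J|\,y_{\min J}$, which has mean zero.

On each $I_q$, let the comparator take the better endpoint of the diameter. Its path length is at most $K-1\le P$. Khintchine's inequality (Szarek, 1976) states that $\mathbb E|\sum_i\sigma_ia_i|\ge(\frac12\sum_ia_i^2)^{1/2}$. The comparator's expected gain on $I_q$ is therefore
$$\frac12\,\mathbb E\Big|\sum_{J\subseteq I_q}\sigma_J|J|\Big|\ge\frac{\sqrt{V_{I_q}}}{4\sqrt2}\ge\frac16\sqrt{V_{I_q}}.$$

(b) Hold the decision fixed on each piece. Between pieces, take a projected gradient step of size $\eta$ with the summed gradient. By the standard analysis (Zinkevich, 2003), the regret including payments is at most
$$\frac1{2\eta}+\frac\eta2\sum_qn_q^2+\eta\sum_q\mu_qn_q.$$
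Optimizing $\eta$ gives the claim.

(c) The lower bound is (a). For the upper bound, cut $I$ at the epoch boundaries. Play a fixed point on the first piece, and start the learner of (b) from that point on the rest. Every later piece except possibly the last is a whole epoch, so $\mu_q\le n_q$ for $q\ge2$. The regret is at most $n_1+\sqrt{3(V_I-n_1^2)}\le2\sqrt{V_I}$. ∎

### A.2 Proof of Lemma 3.2

Outside the inner stages, $I$ consists of at most four intervals $J$, each inside one stage. By (2), each contributes at most $|J|+S(J)\le\rho\sqrt{V_I}$ to $\bar R_I$. On the inner stages, replacing $u_t$ by $\bar u_j$ changes the regret by at most $P_I\max_{j\text{ inner}}M_j\le\rho\sqrt{V_I}$, again by (2).

Fix an inner stage $j$ and let $z=x_j^{(i_j)}$. The decisions of this stage lie on the segment $[p_j,p_{j+1}]$, and its payments total at most $2M_j\|p_{j+1}-p_j\|$. By convexity of the losses, its contribution against $\bar u_j$ is at most
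$$\langle\tilde g_j,z-\bar u_j\rangle+3M_j\big(\|p_j-z\|+\|p_{j+1}-z\|\big).$$
Since $p_j=x_{j-1}^{(\kappa_j)}$ and $p_{j+1}=x_j^{(\kappa_{j+1})}$, the triangle inequality bounds this by
$$\ell_j(\mathbf x_j)-\ell_j(\bar u_j,\dots,\bar u_j)+3M_j\|x_j^{(\kappa_j)}-x_{j-1}^{(\kappa_j)}\|.$$
Linearizing $\ell_j$ and summing over $j$ proves the first claim.

An inner stage $j$ contributes to $Q_i$ only if $i\in\{i_j,\kappa_j,\kappa_{j+1}\}$. In that case, either it has level $i$, or it has a longer neighbor of level $i$, which lies in $I$. These stages therefore have total length at most $3N_i$. Each has $\|\gamma_j^{(i)}\|\le7M_j$ and contributes at most $10M_j$ to $Q_i$. ∎

### A.3 Proof of Lemma 3.3

*Notice.* The prices up to $\lambda_{t+1}$ determine $\theta_t$ and whether $t$ ends a stage. If $B_j$ starts at $s$, then $\kappa_{j+1}$ is first needed to compute $w_{s+1}$. At that time, all stage ends up to round $s+k-1$ are known. If $M_j+M_{j+1}\le k$, both lengths are known. Otherwise the learner knows that one of them is at least $\lceil k/2\rceil$, so $\kappa_{j+1}=\bar\imath$.

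*Length.* If $\Lambda<\infty$, the weights reach one within $\lceil\Lambda\rceil$ rounds. The current epoch then ends within $\Lambda$ further rounds. So $M_j\le3\Lambda$.

*Inequality (4).* Cut $J$ at the epoch boundaries into pieces of lengths $n_1,\dots,n_r$. If $n_1$ or $n_r$ is at least $|J|/3$, then $V_J\ge|J|^2/9$.

Otherwise the middle pieces have total length at least $|J|/3$. They are whole epochs that did not end the stage, so their weights were not reduced and sum to less than one. The weight at the end of a middle piece $q$ is at least $\rho/n_q$. Hence $\sum_{1<q<r}1/n_q\le1/\rho$, and Hölder's inequality gives
$$\frac{|J|}3\le\sum_{1<q<r}n_q\le\Big(\sum_{1<q<r}n_q^2\Big)^{2/3}\Big(\sum_{1<q<r}\frac1{n_q}\Big)^{1/3}\le V_J^{2/3}\rho^{-1/3}.$$
This implies $V_J\ge|J|\sqrt{\rho|J|}/9$.

*Admissibility.* If $t$ does not end an epoch, then $\lambda_{t+1}\theta_t\le1$. If it ends the epoch $E$, then $\lambda_{t+1}\theta_t\le\min\{|E|,1+\rho\}$. Stages are unions of epochs, so $S(B_j)\le2M_j$. All epochs ending in $J$, except possibly the first, lie in $J$. Hence $S(J)\le\rho+2|J|$.

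Since $|J|\le\min\{T,3\Lambda\}\le3\rho^5$, we have $|J|/h(|J|)\le\sqrt3\rho^2$. Then (4) gives $|J|\le4\rho\sqrt{V_J}$, and therefore $|J|+S(J)\le13\rho\sqrt{V_J}$. ∎

## B Proofs for Section 4 (Main Result)

### B.1 Proof of Theorem 4.1(a)

Let the learner be statically $\rho$-adaptive. Apply its guarantee on $\{t-1,t\}$ with comparator $w_{t-1}$. The benchmark there is at most $2$, so
$$\lambda_t\|w_t-w_{t-1}\|\le2\rho+1\le3\rho.\tag{5}$$

A *lock* of length $n$ is a pattern of prices on rounds numbered $1,\dots,n$. Let $L(n)=\lceil7\sqrt{\rho n}\rceil\le8\sqrt{\rho n}$. Rounds whose number is a multiple of $L(n)$ are *gates* and have price $L(n)$. The other rounds have a price $H\ge n$, specified below. Gates exist only when $L(n)\le n$, so all prices are at most $H$. A lock of length zero is empty.

By (5), the learner moves a total of at most $3\rho n/L(n)^2\le\frac1{16}$ at the gates of one lock. Suppose $J$ consists of a round $s$ followed by at most two locks with $H\ge|J|$. Suppose also that the loss on $J$ is $\sigma y$ for a fixed sign $\sigma$. Moves outside the gates cost at least as much as they save. Hence
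$$\text{the cost on }J\text{ is at least }|J|\big(\sigma y_s-\tfrac18\big).\tag{6}$$

**Step 1: one lock.** Let $n_0=\lfloor\min\{T,\Lambda\}\rfloor$. Follow round $1$ by a lock of length $n_0-1$ with $H=n_0$, and set all other prices to zero. Choose $\sigma$ with $\sigma y_1\ge0$ and use the loss $\sigma y$.

By (6), the regret on $[1,n_0]$ against the better endpoint is at least $3n_0/8$. Cutting before each gate, Lemma 3.1(b) bounds the benchmark by $(24n_0\sqrt{\rho n_0})^{1/2}$. Therefore
$$\sqrt{n_0}\le171\rho^{5/2}.\tag{7}$$
If $k>n_0$, then $k>\Lambda$ and $\rho_\Lambda=\Lambda^{1/5}\le(2n_0)^{1/5}$, so (7) proves the claim. Assume from now on that $k\le n_0$.

**Step 2: repeated locks.** Put
$$F=1536\rho^2h(k),\qquad M=\lceil7F\rceil,\qquad H=2M.$$
By (7), $k\le171\rho^2h(k)\le M$ and $h(k)\le171\rho^3$. In particular, $M\le C\rho^5$.

If $H>\Lambda$, then $\rho^2h(k)\ge c\Lambda$. Since $k\le\Lambda$, this gives $\rho\ge c\rho_\Lambda$ and we are done. So assume $H\le\Lambda$.

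A *cell* is a round of price zero followed by a lock of length $k-1$. The adversary begins with a cell. After seeing the decision $w_s$ in the first round of a cell, it proceeds as follows.

- If $y_s<\frac14$, it uses the loss $-y$ throughout the cell and then starts another cell.
- If $y_s\ge\frac14$, it appends a lock of length $M$ and uses the loss $y$ on both the cell and this lock. This completes a *cycle*, and a new cell follows.

When choosing $w_s$, the learner sees prices only up to the end of the current cell. The construction is thus consistent with notice $k$. Stopped at round $T$, it produces a fixed sequence of prices and losses, because the learner is deterministic.

Consider $n$ rounds made of consecutive complete cells of the first kind. By (6), their cost is at least $-3n/8$. The regret against the endpoint with $y=\frac12$ is therefore at least $n/8$. Cut these rounds before each free round and each gate. All piece lengths and exit prices are at most $8h(k)$, so Lemma 3.1(b) gives
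$$n/8\le\rho\sqrt{24h(k)\,n},\qquad\text{that is,}\qquad n\le F.$$

Now consider a complete cycle with $n$ rounds in cells of the first kind. By (6) and $M\ge7n$, its cost is at least
$$\frac{k+M}8-\frac{3n}8\ge\frac{n+k+M}{16},$$
which is one sixteenth of its length. Let the complete cycles cover $T'$ rounds. An unfinished cycle has length at most $F+k+M\le3M$, so $T\le T'+3M$.

If $T'>0$, the regret on $[1,T']$ against the midpoint $w_0$ is at least $T'/16$. Cut this interval before each free round and each gate. Since $k\le M$, the pieces have length at most $2L(M)$ and exit price at most $L(M)$. Lemma 3.1(b) gives $T'/16\le\rho\sqrt{4L(M)T'}$, and so $T'\le C\rho^{5/2}\sqrt M$.

Because $M\le C\rho^5$, we also have $3M\le C\rho^{5/2}\sqrt M$. Consequently
$$T^2\le C\rho^5M\le C\rho^7\min\{k,\sqrt{\rho k}\},$$
which means $\rho\ge c\rho_T$. ∎

### B.2 From Unit Path Length to All Comparators

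**Lemma B.1.** *If $\bar R_I\le r\sqrt{V_I}$ whenever $P_I\le1$, then the learner is $6r$-adaptive.*

*Proof.* We use the greedy partition of Cutkosky (2020). From left to right, cut $I$ into maximal intervals $I_1,\dots,I_K$ of path length at most one. For $q<K$, the path length of $I_q$ plus the next comparator step exceeds one. Hence $K\le1+P_I$. By Lemma 3.1(a),
$$R_I\le\sum_q\bar R_{I_q}\le r\sum_q\sqrt{V_{I_q}}\le6r\,R_I^\star(P_I).\qquad∎$$

### B.3 Proof of Theorem 4.1(b)

Let $\rho=\rho_T$. By its definition and $k\le T$,
$$\rho^7h(k)\ge T^2\qquad\text{and}\qquad\rho^5\ge T.\tag{8}$$
Use the schedule (3). Let $\mathcal A_i$ be projected gradient descent with step size $\eta_i=1/(\rho^2h(2^i))$. By Lemmas 3.2, 3.3 and B.1, it suffices to prove $\sum_iQ_i\le C\rho\sqrt{V_I}$ when $P_I\le1$.

Omit the level superscript for a moment. The projection inequality gives
$$\langle\gamma_j,x_{j+1}-\bar u_j\rangle\le\frac{\|x_j-\bar u_j\|^2-\|x_{j+1}-\bar u_j\|^2}{2\eta_i}.$$
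The inner stages are consecutive, so these terms sum to at most $(1+2P_I)/(2\eta_i)\le3/(2\eta_i)$.

Let $\psi_j=M_j\min\{1,\eta_{i_j}M_j\}$. We have $\|x_{j+1}-x_j\|\le\min\{1,7\eta_iM_j\}$, and $\eta_i$ decreases with $i$. So $\langle\gamma_j,x_j-x_{j+1}\rangle\le49\psi_j$ at each of the at most three levels where it is nonzero. Likewise, the movement term of stage $j$ is at most
$$3M_j\min\{1,7\eta_{\kappa_j}M_{j-1}\}\le21(\psi_{j-1}+\psi_j).$$
For each level we may use either these bounds or $Q_i\le30N_i$. Thus
$$\sum_iQ_i\le\sum_i\min\Big\{\frac3{2\eta_i},\,30N_i\Big\}+189\sum_{j:\,B_j\subseteq I}\psi_j.\tag{9}$$

**The first sum.** By (4),
$$N_i\le9V_I/h(2^i).\tag{10}$$
The $i$-th term is therefore at most $C\min\{\rho^2h(2^i),\,V_I/h(2^i)\}$. Since $h(2^{i+1})\ge\sqrt2\,h(2^i)$, the terms decay geometrically on both sides of $h(2^i)=\sqrt{V_I}/\rho$. They sum to at most $C\rho\sqrt{V_I}$.

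**The second sum.** Write $M=M_j$ and $\eta=\eta_{i_j}$. Since $2^{i_j}\ge\min\{M,k\}/4$, we have $\eta\le4/(\rho^2h(\min\{M,k\}))$. We claim that
$$\min\{1,\eta M\}\le4\rho\sqrt{h(M)/T}.$$
There are three cases, each of which uses (8).

- If $M\le\rho$, then $\eta M\le4M\rho^{-2}\le4\sqrt M\rho^{-3/2}\le4\rho\sqrt{M/T}$.
- If $\rho<M\le k$, then $\eta M\le4M^{1/2}\rho^{-5/2}\le4\rho^{5/4}M^{1/4}T^{-1/2}$, because $M^{1/4}T^{1/2}\le T^{3/4}\le\rho^{15/4}$.
- If $M>\max\{\rho,k\}$, then $\eta\le4\rho^5/T^2$. Hence $\min\{1,\eta M\}\le(\eta M)^{1/4}\le\sqrt2\,\rho^{5/4}M^{1/4}T^{-1/2}$.

In the last two cases $\rho\sqrt{h(M)}=\rho^{5/4}M^{1/4}$, so the claim follows.

Together with (4), the claim gives $\psi_j\le12\rho\sqrt{M_jV_{B_j}/T}$. By Cauchy–Schwarz and $\sum_jM_j\le T$, the values $\psi_j$ in (9) sum to at most $12\rho\sqrt{V_I}$. ∎

### B.4 Proof of Theorem 4.1(c)

We use the following case of Jacobsen et al. (2026, Theorem 4.2). Given a gradient bound $G'$ and a constant price $\lambda'$ on a domain of unit diameter, their algorithm has regret, including movement,
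$$\widetilde{\mathcal O}\Big(G'+\lambda'+\sqrt{\textstyle\sum_t(\|g_t\|^2+\lambda'\|g_t\|)}\Big)$$
on every interval, against every comparator sequence of path length at most one. The sum runs over the interval.

**Lemma B.2.** *Let $\bar M_i$ be a known bound on the lengths of all stages of level at most $i$. Let $\mathcal A_i$ be the algorithm above, with one round per stage, $G'=7\bar M_i$ and $\lambda'=3\bar M_i$. Then, in Lemma 3.2, $Q_i\le\widetilde{\mathcal O}(\sqrt{\bar M_iN_i})$.*

*Proof.* Only stages of level at most $i$ give nonzero gradients or prices in $Q_i$, so $G'$ and $\lambda'$ are valid bounds. The move into the first inner stage costs at most $\lambda'$. The cited guarantee and $\sum_{j\text{ inner}}\|\gamma_j^{(i)}\|\le21N_i$ then give $Q_i\le\widetilde{\mathcal O}(\bar M_i+\sqrt{\bar M_iN_i})$. This proves the claim when $N_i\ge\bar M_i$. Otherwise $Q_i\le30N_i\le30\sqrt{\bar M_iN_i}$. ∎

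Now let $\rho=\rho_\Lambda$, so that $\rho^5\ge\Lambda$ and $\rho^2h(k)\ge\Lambda$. Use the schedule (3) and the learners of Lemma B.2, with $\bar M_i=2^{i+1}$ for $i<\bar\imath$ and $\bar M_{\bar\imath}=3\Lambda$.

For $i<\bar\imath$, admissibility gives
$$\bar M_iN_i\le2\sum_{j:\,B_j\subseteq I}M_j^2\le C\rho^2V_I.$$
At the top level, (10) and $2^{\bar\imath}\ge k/4$ give
$$\bar M_{\bar\imath}N_{\bar\imath}\le108\,\Lambda V_I/h(k)\le108\rho^2V_I.$$
There are at most $1+\log_2T$ levels, so Lemmas 3.2 and B.1 complete the proof. ∎

## C Proofs for Section 5 (Known Price Sequences)

We use one observation repeatedly. If deleting the last round of $J$ leaves either the empty set or an interval that is not $\rho$-long, then
$$|J|\le\rho\sqrt{V_J}+1\le(\rho+1)\sqrt{V_J}.\tag{11}$$

### C.1 Proof of Theorem 5.1

**Upper bound.** Let $\rho=2\chi$. Grow each stage until it first contains a $\rho$-long subinterval $B'$. Take the weights from a crossing of $B'$, and set the other weights of the stage to zero. If a final stretch contains no $\rho$-long interval, make it a stage with $\theta_T=1$, which costs nothing.

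Each of the other stages has $S(B_j)\le\rho\sqrt{V_{B'}}\le|B'|\le M_j$. Every $J$ inside a stage has $S(J)\le\rho\sqrt{V_J}$, and $|J|\le2\rho\sqrt{V_J}$ by (11). The schedule is therefore $3\rho$-admissible.

Run Algorithm 1 with $k=T$ and the learners of Lemma B.2, taking $\bar M_i=2^{i+1}$ for $i<\bar\imath$ and $\bar M_{\bar\imath}=T$. Every stage of level $i$ has length at least $\bar M_i/4$, so
$$\bar M_iN_i\le4\sum_{j:\,B_j\subseteq I}M_j^2\le C\rho^2V_I.$$
Lemmas 3.2, B.1 and B.2 give the claim.

**Lower bound.** Let the learner be statically $r$-adaptive, and let $B$ be $60r$-long. We show that $B$ is $60r$-crossable. Choose an inclusion-minimal $10r$-long subinterval $B'=[a,b]$. By (11), every $J\subseteq B'$ has $|J|\le11r\sqrt{V_J}$.

Use the zero loss before round $a$. By symmetry assume $y_a\le0$, and use the loss $-y$ from then on. Lemma 3.1(c) gives
$$\sum_{t\in B'}\big(\tfrac12-y_t\big)\le2r\sqrt{V_{B'}}\le|B'|/5.$$
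So $y_t\ge\frac3{10}$ for some $t\in B'$, and $Z=\sum_{t=a}^{b-1}\|w_{t+1}-w_t\|\ge\frac14$. Define $\theta_t=\|w_{t+1}-w_t\|/Z$ on $[a,b-1]$, and $\theta_t=0$ elsewhere on $B$.

Since $V_J$ is monotone in $J$, it suffices to check intervals $J\subseteq[a,b-1]$. Let $J^+$ be $J$ together with the next round, so that $\sqrt{V_{J^+}}\le\sqrt{V_J}+1\le2\sqrt{V_J}$. The guarantee on $J^+$ with comparator $w_{\min J}$ gives
$$\sum_{t\in J}\lambda_{t+1}\|w_{t+1}-w_t\|\le rR^\star_{J^+}+|J|\le15r\sqrt{V_J}.$$
Dividing by $Z$ shows that $\theta$ is a $60r$-crossing. Hence $\chi\le60r$. ∎

### C.2 Proof of Corollary 5.2

Let $B$ be $10$-long, and let $B'$ be an inclusion-minimal $4$-long subinterval. By (11), $|J|\le5\sqrt{V_J}$ for every $J\subseteq B'$.

Each epoch meets $B'$ in at most $\sqrt{V_{B'}}\le|B'|/4$ rounds. So the second epoch that meets $B'$ lies inside it. If this epoch has length $L$ and ends at $e$, then also $e+L\in B'$.

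Since $\lambda_{e+1}<L$, the prices $\lambda_{e+1},\dots,\lambda_{e+L}$ are all below $2L$. Put $\theta_t=1/L$ on $[e,e+L-1]$. Then every $J\subseteq B$ satisfies
$$\sum_{t\in J}\lambda_{t+1}\theta_t\le2|J\cap B'|\le10\sqrt{V_J},$$
so $B$ is $10$-crossable and $\chi\le10$. The second claim follows from Theorem 5.1. ∎
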